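# The Rank–Precision Law of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Low-Rank Adaptation* (LoRA) fine-tunes a frozen network by adding a matrix of small rank to each weight. Zeng and Lee (2024) showed that the rank needed to represent a target network falls in inverse proportion to the depth of the frozen network, all the way down to one. Their result assumes exact arithmetic. This paper determines what remains of it when activations have finitely many bits. We prove that, for deep random ReLU networks, the optimal trade-off is

$$\text{LoRA-rank}\times\text{average bits per activation}=(1+o(1))\times\text{entropy of the frozen model},$$

where the entropy is a sum of Lyapunov exponents. At He initialization and width $D$, it equals $D/(4\ln 2)$ bits. No amount of depth improves this trade-off. For arbitrary invertible frozen weights, we determine the rank needed for one-layer targets, up to a logarithmic factor in the rank and a constant factor in the precision. For random post-norm Transformers, we show that keeping error amplification below $K$ requires rank $\Omega(D/\ln K)$, however deep the model is.

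## 1 Introduction

LoRA (Hu et al., 2022) is the standard way to adapt a large model cheaply, and its main hyperparameter is the rank $R$. Zeng and Lee (2024) gave the first account of how large $R$ has to be. A frozen ReLU network of width $D$ and depth $L$ can be adapted to a target of depth $\bar L$ once $R\ge D/\lfloor L/\bar L\rfloor$. The reason is that the ranks of the adapters add up across layers, so depth can be spent in place of rank.

Their adapters are built from inverses of long matrix products, and they act on real numbers of unlimited precision. This leaves basic questions open. Does depth still replace rank when activations are rounded? If the known construction is unstable, is there a better one? Which property of the frozen model decides the answer?

**Our Contributions.** We answer these questions for Fully Connected Neural Networks (FNN), and we extend the obstruction to Transformer Networks (TFN).

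**Theorem 1 (Informal).** *Let a random frozen FNN have Lyapunov exponents $\lambda_1,\dots,\lambda_D$. Let $h$ be the larger of the sum of their positive parts and the sum of their negative parts. Rank-$R$ adapters need $(1-o(1))\,h/(R\ln2)$ bits per activation on average, even for a shifted identity target and regardless of depth. In a deep enough frozen model, $(1+o(1))\,h/(R\ln 2)$ bits suffice for every normalized target.*

The formal statement is Theorem 4, and Corollary 5 evaluates $h$ for Gaussian weights. With $p$ bits, the required rank therefore stops falling at order $D/p$. Theorem 6 shows that floating point does not avoid this limit. Theorem 3 treats arbitrary frozen weights, including pretrained ones.

**Theorem 2 (Informal).** *Suppose a LoRA-adapted random post-norm TFN carries $\Omega(D)$ input dimensions to its output and amplifies perturbations by at most $K$. Then $R=\Omega(D/\ln K)$, however large the depth. The same holds for an FNN that is wider than its target by any constant factor.*

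The formal statement is Theorem 7. All our results concern the existence of adapters. We do not study training.

### 1.1 Related Works

**Expressive Power of Adaptation Methods.** The closest work is Zeng and Lee (2024). We use their partition of the layers into groups and their linearization of ReLUs by biases, both of which they credit to Giannou et al. (2023). Chen et al. (2026) determine the exact-arithmetic exchange of depth for rank in layers that are a multiple of the identity plus a low-rank matrix. Conangla Planes (2026) gives rank–error bounds for an attention layer. Soltanalian (2026) studies when depth can replace precision in quantized residual computation. To our knowledge, no earlier work derives a depth-independent lower bound on the LoRA-rank from numerical stability, or gives a matching construction.

**Matrix Products and Control.** The Lyapunov exponents of invariant random matrices go back to Newman (1986). Pennington et al. (2017) used the $S$-transform to show that unadapted Gaussian networks have ill-conditioned Jacobians. Our law resembles the data-rate theorem of control theory (Nair and Evans, 2004) and the ill-conditioning of single-input pole placement (Mehrmann and Xu, 1996).

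We also borrow four techniques:

- the computation of covariant Lyapunov vectors by LU factorization (Kuptsov and Parlitz, 2012);
- the analysis of the greedy cup-emptying game (Dietz and Sleator, 1987);
- the minimization of entropy over metrics (Kawan et al., 2021);
- the level-set argument for narrow ReLU networks (Hanin and Sellke, 2017).

### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Singular values $\sigma_i$ are in decreasing order, and $\kappa(A)=\|A\|\|A^{-1}\|$. We write $t_\pm=\max(\pm t,0)$. The *entropy* of an invertible matrix is

$$H(A)=\max\{H_+(A),\,H_+(A^{-1})\},\qquad H_+(A)=\sum_i(\ln\sigma_i(A))_+ .$$

Both functions are subadditive under products, because $H_+(A)=\max_{j\ge0}\ln\|\wedge^jA\|$.

The frozen weights $W_1,\dots,W_L\in\mathbb R^{D\times D}$ are invertible, and $w_l=\max(\|W_l\|,\|W_l^{-1}\|)$. Asymptotic statements refer to $D\to\infty$, and "with high probability" means with probability $1-o(1)$.

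## 2 Warm up: Stable Adaptation of Linear Models

An *$R$-path* is a sequence of invertible matrices $P_0,\dots,P_L$ with

$$\operatorname{rank}(P_l-W_lP_{l-1})\le R\qquad(1\le l\le L).$$

It corresponds to the adapted weights $A_l=P_lP_{l-1}^{-1}=W_l+\Delta W_l$. When $P_0=I$, the matrix $P_l$ maps the input to layer $l$, and $\kappa(P_l)$ measures how accurately that layer must be stored. Exact representation constrains only $P_L$. Stability constrains the whole path.

**Lemma 1.** *Let $R<D$. Every $R$-path with $P_0=I$ and $\|P_L^{\pm1}\|\le e^\gamma$ satisfies*

$$H(W_L\cdots W_1)\le R\sum_{l=1}^L\big(\ln\kappa(P_l)+\ln w_l\big)+2\gamma D .$$

Thus one unit of rank cancels at most about $\ln\kappa$ units of entropy. A greedy rule gives a converse for any frozen model.

**Lemma 2.** *If $R\geq1$ and $H(W_l)\le h$ for all $l$, there is an $R$-path from $I$ with*

$$|\ln\sigma_i(P_l)|\le \frac hR\big(2+\ln\lceil D/R\rceil\big)\quad\text{for all }i,l.$$

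For random layers, we can match the constant in Lemma 1.

**Assumption 1 (Invariant Layers).** The $W_l$ are independent copies of a matrix $W$ whose law is invariant under $W\mapsto OWO^\top$ for orthogonal $O$. Let $e^{\xi_1},\dots,e^{\xi_D}$ be the diagonal of the triangular factor in the QR decomposition of $W$, and set

$$\lambda_i=\mathbb E\xi_i,\qquad h=\max\Big\{\sum_i(\lambda_i)_+,\ \sum_i(\lambda_i)_-\Big\}.$$

We require $h=\Theta(D)$. For some constant $c_0>0$, we also require $\mathbb Ee^{c_0|\xi_i-\lambda_i|}\le2$ for all $i$ and $\mathbb Ew_1^{c_0}\le D$.

The $\lambda_i$ are the Lyapunov exponents of the frozen product. The invariance condition allows residual layers such as $I+\tau O$ with Haar-distributed $O$.

**Lemma 3.** *Matrices with independent $\mathcal N(0,g^2/D)$ entries satisfy Assumption 1 for every fixed $g>0$, with $h/D\to s(g)$. Here*

$$s(g)=\frac1{2g^2}+\Big(\ln g-\frac12\Big)_+\quad(g\ge1),\qquad s(g)=\frac12-\ln g\quad(g\le1).$$

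**Lemma 4.** *Let Assumption 1 hold, with $1\le R=o(D/\ln D)$, $L\le D^{O(1)}$ and $\eta\ge D^{-O(1)}$. Split the layers into consecutive groups of length at least $M$, where $MR/D\to\infty$. With high probability, for every group and every $\bar W$ with singular values in $[\eta,1]$, there is an $R$-path over that group from $I$ to $\bar W$ with*

$$\operatorname{average}_l\ \ln\kappa(P_l)\le(1+o(1))\frac hR,\qquad \max_l\ \ln\kappa(P_l)\le(2+o(1))\frac hR .$$

*Proof Sketch.*

1. Using both past and future layers, we find polynomially conditioned bases in which every $W_l$ is diagonal. The log-amplitude of coordinate $i$ then drifts at speed $\lambda_i$.
2. We confine the log-amplitudes to a window of length $k$, sending a coordinate to the opposite end whenever it exits. This takes at most about $h/k$ resets per layer in each direction.
3. An upward reset and a downward reset together cost one unit of rank, so $k\approx h/R$ is attainable.
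4. A small reserve of rank steers the endpoints to $I$ and $\bar W$. ∎

Complete proofs for this section are in Appendix B.

## 3 Expressive Power of FNNs at Finite Precision

### 3.1 Problem Setting

Inputs range over the unit ball $\mathcal X\subset\mathbb R^D$. The adapted model is

$$z_0=x,\qquad z_l=\mathrm{ReLU}(A_lz_{l-1}+b_l),\qquad f(x)=z_L,$$

where $\operatorname{rank}(A_l-W_l)\le R$ and the biases are free.

Layer $l$ is stored with $p_l$ bits relative to its own range $B_l=\max_{x\in\mathcal X}\|z_l(x)\|_\infty$. As usual in rounding-error analysis, a *run* on $x$ is any sequence

$$\tilde z_0=x,\qquad\tilde z_l=\mathrm{ReLU}(A_l\tilde z_{l-1}+b_l)+e_l,\qquad\|e_l\|_\infty\le2^{-p_l}B_l .$$

The model *$\varepsilon$-computes* $\bar f$ if every run on every $x\in\mathcal X$ ends within $\varepsilon$ of $\bar f(x)$. Its *average precision* is $p=\frac1L\sum_lp_l$. The precision is *uniform* if all $p_l$ are equal. Weights and arithmetic remain exact, and adapters may have any norm.

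The class $\mathcal T_{\bar L}$ consists of the ReLU networks of width $D$ and depth $\bar L$ with $\|\bar W_i\|\le1$ and $\|\bar b_i\|_\infty\le1$. By homogeneity, any target can be put in this form after rescaling its output and $\varepsilon$. For orthogonal $U$, the map $\bar f_U(x)=Ux+\mathbf 1$ on $\mathcal X$ belongs to every $\mathcal T_{\bar L}$.

### 3.2 One-Layer ReLU FNN Approximation

We first show that the nonlinearity offers no way around the linear problem.

**Lemma 5.** *Suppose the adapted model $\varepsilon$-computes $\bar f_U$ with $\varepsilon\le1/10$. Then all pre-activations are positive on $\frac12\mathcal X$, and $P_l=A_l\cdots A_1$ is an $R$-path with*

$$\|P_L-U\|\le2\varepsilon,\qquad\kappa(P_l)\le2^{p_l}\sqrt D .$$

For the converse, put $\rho=2+L\sqrt D$ and $\eta=\varepsilon/(2L\rho)$. Obtain $\bar W_i'$ from $\bar W_i$ by raising all singular values below $\eta$ to $\eta$.

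**Lemma 6.** *Let $\bar f\in\mathcal T_{\bar L}$ and $\varepsilon\le1$. Split the layers into $\bar L$ consecutive groups, and suppose group $i$ carries an $R$-path from $I$ to $\bar W_i'$. Then a rank-$R$ adaptation $\varepsilon$-computes $\bar f$ with*

$$p_l\le\log_2\kappa(P_l)+O(\ln(DL/\varepsilon)).$$

Now define the entropy of an arbitrary frozen model at resolution $q$ by

$$h_q=\min\Big\{\max_l H(C_l^{-1}W_lC_{l-1})\ :\ C_0=C_L=I,\ \ \kappa(C_l)\le2^q\Big\}.$$

The minimum exists because the sublevel sets are compact. This quantity involves no ranks or adapters, and it lies between $H(W_L\cdots W_1)/L$ and $\max_lH(W_l)$.

Let $R^*(p)$ be the least rank with which every target in $\mathcal T_1$ can be $(1/D)$-computed at uniform precision $p$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every frozen model with $D\ge10$ and every $p\ge C\ln(DL\max_lw_l)$,*

$$\max\Big\{\frac DL,\ \frac{h_{2p}}{Cp}\Big\}\ \le\ R^*(p)\ \le\ \frac{2D}L+\frac{C\,h_{p/2}\ln D}{p}+2 .$$

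The term $D/L$ is the one found by Zeng and Lee. The entropy term is the cost of undoing the frozen layers' distortion as fast as they create it. Adding layers does not dilute this cost, because each new layer brings its own distortion. The term vanishes for orthogonal weights. For residual layers $I+\tau V_l$ with $\|V_l\|\le1$ and $\tau\le1/2$, we have $h_q\le2\tau D$.

### 3.3 Multi-Layer ReLU FNN Approximation

Our main result gives the exact trade-off for random frozen models.

**Theorem 4 (Rank–Precision Law).** *Let Assumption 1 hold, and let $D^{-O(1)}\le\varepsilon\le1/10$. Each of the following holds with high probability.*

*(i) Let $L\to\infty$ at any rate. Every adaptation of rank $R<D$ that $\varepsilon$-computes some $\bar f_U$ satisfies*

$$R\,\big(p\ln2+O(\ln D)\big)\ge(1-o(1))\,h .$$

*(ii) Let $1\le R=o(D/\ln D)$, $L\le D^{O(1)}$ and $\lfloor L/\bar L\rfloor R/D\to\infty$. Every target in $\mathcal T_{\bar L}$ is $\varepsilon$-computed by a rank-$R$ adaptation with*

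$$R\,p\ln2\le(1+o(1))\,h,\qquad R\,(\max_lp_l)\ln2\le(2+o(1))\,h .$$

In the regime of (ii), the logarithmic term in (i) is negligible, so the bounds on $p$ agree.

**Corollary 5.** *For Gaussian layers in the regime of Theorem 4(ii), the least average precision that suffices for all targets satisfies*

$$R\,p=(1+o(1))\,\frac{s(g)}{\ln2}\,D .$$

*The constant is $1/(4\ln2)$ at He initialization, $g=\sqrt2$. Its minimum over all gains is $1/(2e\ln2)$, attained at $g=\sqrt e$.*

In particular, rank-one adaptation needs a number of bits linear in the width, at every gain and every depth.

**Comparison to Floating Point.** In floating point with an unlimited exponent, each activation is perturbed by at most $2^{-p}$ times its own value. Adapters could then try to hide ill-conditioning in the scales of individual neurons. This gains at most a constant factor.

**Theorem 6.** *Take Gaussian layers with $L\to\infty$ and $L\le D^{O(1)}$, and define runs by floating-point errors of uniform precision $p$. With high probability, every adaptation of rank $R\ge1$ that $\frac1{10}$-computes some $\bar f_U$ satisfies $R(p+\ln D)=\Omega(D)$.*

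Proofs for this section are in Appendix C.

## 4 Rank Requirements for Transformer Networks

### 4.1 Problem Setting

Lemma 5 uses the equality of the two widths. We now allow narrower targets, and also treat skip connections and normalization. Let $f:\mathbb R^d\to\mathbb R^d$ consist of an arbitrary $C^1$ embedding into $\mathbb R^D$, then $L$ adapted blocks, then an arbitrary $C^1$ readout. The blocks are all of one of two types.

- **(F)** A ReLU layer, as in Section 3.
- **(T)** A post-norm Transformer block with any number of heads.

A lower bound for (T) only needs inputs of one token. All attention weights then equal one, and the block is

$$u=\mathrm{LN}(z+W_OW_Vz+b),\qquad z'=\mathrm{LN}\big(u+W_2\,\phi(W_1u+b')+b''\big).$$

Here $\phi$ is any fixed Lipschitz activation, and the hidden width is a fixed integer multiple of $D$. The map $\mathrm{LN}$ is layer normalization with unit gains and a positive regularizer.

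All frozen matrices are independent, with independent centered Gaussian entries. The variance is a fixed positive multiple of $1/D$ for each type of matrix. Every matrix receives a rank-$R$ adapter, and all biases are free.

Let $P_l(x)$ be the Jacobian from the input to layer $l$, and let $Q_l(x)$ be the Jacobian from layer $l$ to the output. Both are computed by the chain rule, with activation derivatives set to zero where they are undefined. The *amplification* of $f$ is

$$\operatorname*{ess\,sup}_{\|x\|\le1}\ \max_{0\le l\le L}\ \|P_l(x)\|\,\|Q_l(x)\| .$$

It is the first-order effect on the output of a perturbation measured relative to the signal at layer $l$. For a linear model of equal width computing the identity, it equals $\max_l\kappa(P_l)$.

### 4.2 Main Result on Transformer Networks

**Theorem 7.** *Fix $\alpha\in(0,1]$ and either block type. There is $c>0$ such that, for every fixed $K\ge2$, the following holds with high probability, simultaneously for all $L\ge c^{-1}\ln K$ and all $d\ge\alpha D$. If $\|f(x)-x\|\le1/2$ on the unit ball and $f$ has amplification at most $K$, then*

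$$R\ge\frac{cD}{\ln K}.$$

*Proof Sketch.* Brouwer's theorem gives an input at which the Jacobian of $f$ has many singular values bounded below. Bounded amplification then forces the Jacobian of the first $T$ blocks to have $\Omega(D)$ singular values within a factor $K^{O(1)}$ of one another. Without the low-rank terms, this is impossible for a suitable $T=O(\ln K)$, whatever the activation pattern. Hence $RT=\Omega(D)$. ∎

The complete proof is in Appendix D.

## 5 Conclusions

Depth lowers the required LoRA-rank only until the rank reaches the entropy of the frozen model divided by the precision. For random FNNs this limit is sharp, including its constant. For arbitrary frozen FNNs, it is governed by the quantity $h_q$.

Our lower bounds use uniform approximation and worst-case perturbations, and average-case versions remain open. The sharp constant concerns average precision, while for uniform precision our bounds differ by a factor of two. For TFNs we prove only a lower bound. It does not cover pre-norm blocks, where an adapter can weaken the frozen branches by inflating the residual stream.

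# Appendix

## A Proofs Related to Linear Algebra

We use two Gaussian estimates. Let $G$ be a standard Gaussian $m\times n$ matrix and let $t\ge1$. Then

$$\mathbb P(\|G^{-1}\|\ge t)\le2.35\sqrt n/t\qquad(m=n),\tag{1}$$

$$\mathbb P\big(\sigma_n(G)\le(e\sqrt m\,t)^{-1}\big)\le t^{-(m-n+1)}\qquad(m\ge n\ge2).\tag{2}$$

See Sankar et al. (2006) for (1) and Chen and Dongarra (2005) for (2).

**Lemma 7 (Pairing).** *Let $Y$ and $Y'$ be positive diagonal matrices. Suppose $Y'_{ii}>Y_{ii}$ for at most $r$ indices and $Y'_{ii}<Y_{ii}$ for at most $r$ indices. Then $\operatorname{rank}(Y'O-Y)\le r$ for some orthogonal $O$.*

*Proof.* Pair as many increased indices as possible with decreased ones. For each pair, the intermediate value theorem gives a nonzero row vector $v$, supported on the pair, with $\|vY'\|=\|vY\|$. Let $O$ rotate that coordinate plane so that $vY'O=vY$, and let it fix all unpaired coordinates. Each pair and each unpaired changed index then contributes rank at most one. ∎

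**Lemma 8 (Steering).** *Any invertible $G$ can be reached from $I$ by $2D$ updates of rank at most one. All intermediate singular values lie in the smallest interval containing $1$ and the singular values of $G$.*

*Proof.* Write $G=OS$ in polar form. Change the eigenvalues of $I$ to those of $S$ one at a time. Then multiply on the left by at most $D$ reflections whose product is $O$. ∎

We combine steering with a given path through the identity

$$P_lG_l-W_lP_{l-1}G_{l-1}=(P_l-W_lP_{l-1})G_l+W_lP_{l-1}(G_l-G_{l-1}).\tag{3}$$

It shows that the two rank costs add.

## B Proofs for Linear Models

### B.1 Proof of Lemma 1

Put $E_l=P_l^{-1}W_lP_{l-1}$. Both $E_l$ and $E_l^{-1}$ differ from $I$ by a matrix of rank at most $R$. Each therefore has at most $R$ singular values above one. Each also has norm at least one, since $R<D$. Hence

$$H_+(E_l^{\pm1})\le R\ln\|E_l^{\pm1}\|\le R\ln\kappa(E_l).\tag{4}$$

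Since $W_L\cdots W_1=P_LE_L\cdots E_1$, subadditivity gives

$$H_+(W_L\cdots W_1)\le\gamma D+R\sum_{l=1}^L\big(\ln\|P_l^{-1}\|+\ln w_l+\ln\|P_{l-1}\|\big).$$

The terms involving the path sum to at most $\gamma+\sum_{l<L}\ln\kappa(P_l)$, which gives the stated bound for $H_+$. The inverse product is treated in the same way, using $E_l^{-1}$. ∎

### B.2 Proof of Lemma 2

Given $P_{l-1}$, take a singular value decomposition $W_lP_{l-1}=UYV^\top$. Obtain $Y'$ by resetting to one the $R$ largest entries above one and the $R$ smallest entries below one. If there are fewer such entries, reset all of them. With $O$ from Lemma 7, put $P_l=UY'OV^\top$. This defines an $R$-path.

Let $J=\lceil D/R\rceil$. Let $a_j(P)$ be the average of the $jR$ largest numbers $(\ln\sigma_i(P))_+$, padding with zeros. Their sum is $\max_{m\le jR}\ln\|\wedge^mP\|$, so

$$a_j(W_lP)\le a_j(P)+\frac h{jR}.$$

A reset deletes the $R$ largest of these numbers. Therefore

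$$a_j(P_l)\le a_{j+1}(P_{l-1})+\frac h{(j+1)R},\qquad H_+(P_l)\le\Big(1-\frac1J\Big)\big(H_+(P_{l-1})+h\big).$$

The second inequality gives $H_+(P_l)\le(J-1)h$, and so $a_J(P_l)\le h/R$ for all $l$. Downward induction on $j$ in the first gives $a_1(P_l)\le(h/R)(1+\ln J)$. Finally,

$$\ln\sigma_1(P_l)\le a_1(W_lP_{l-1})\le\frac hR(2+\ln J).$$

The same argument applies to the inverses. ∎

### B.3 Proof of Lemma 3

Put $n=D-i+1$. By Gram–Schmidt, $e^{\xi_i}$ has the law of $g\chi_n/\sqrt D$. The variables $\ln(\chi_n/\sqrt n)$ have exponential tails uniformly in $n$, and their means are $O(1/n)$. Together with (1) and the Gaussian tail of $\|W\|$, this gives the moment conditions for a small enough $c_0$. It also gives

$$\lambda_i=\ln g+\tfrac12\ln(n/D)+O(1/n).$$

Hence $D^{-1}\sum_i(\lambda_i)_\pm$ converges to $\int_0^1(\ln g+\frac12\ln q)_\pm\,dq$. For $g\ge1$, the negative part integrates to $1/(2g^2)$ and the positive part to $1/(2g^2)+\ln g-\frac12$. For $g\le1$, the positive part vanishes and the negative part integrates to $\frac12-\ln g$. ∎

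### B.4 Proof of Lemma 4

**Diagonalization.** Draw Haar orthogonal matrices $V_0$ and $V_L'$, independent of each other and of the weights. Define orthogonal matrices recursively by

$$W_lV_{l-1}=V_lT_l,\qquad W_l^{-1}V_l'=V_{l-1}'T_l',\tag{5}$$

where $T_l$ is upper triangular and $T_l'$ is lower triangular, both with positive diagonal.

Conditionally on the past, $V_{l-1}^\top W_lV_{l-1}$ has the law of $W$. Thus the vectors $\xi_l=\ln\operatorname{diag}T_l$ are independent copies of the vector in Assumption 1.

Conjugating all weights by an orthogonal $O$, and multiplying $V_0$ and $V_L'$ on the left by $O$, preserves the joint law. This operation multiplies each $V_l$ and $V_l'$ by $O$, so these matrices are Haar distributed. For each $l$, the two are independent, since they depend on disjoint sets of variables. Hence $Z_l=V_l'^\top V_l$ is Haar distributed.

Almost surely, LU factorization gives $Z_lN_l=\Lambda_l$, with $N_l$ unit upper triangular and $\Lambda_l$ lower triangular. Put $C_l=V_lN_l=V_l'\Lambda_l$. Then

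$$C_l^{-1}W_lC_{l-1}=N_l^{-1}T_lN_{l-1}=\Lambda_l^{-1}T_l'^{-1}\Lambda_{l-1}.$$

This matrix is both upper and lower triangular, so it equals $\operatorname{diag}(e^{\xi_l})$.

**Conditioning of the Bases.** Drop the index $l$. Write $Z_{[j]}$ for the leading $j\times j$ block, and put $\mu=\max_j\|Z_{[j]}^{-1}\|\ge1$.

The part of column $j$ of $N$ above the diagonal is $-Z_{[j-1]}^{-1}$ applied to part of a column of $Z$. So $\|N\|\le2\mu\sqrt D$. Next, $\Lambda_{[j]}^{-1}=N_{[j]}^{-1}Z_{[j]}^{-1}$, so row $j$ of $\Lambda^{-1}$ is the last row of $Z_{[j]}^{-1}$ padded with zeros. So $\|N^{-1}\|=\|\Lambda^{-1}\|\le\mu\sqrt D$.

Realize $Z$ through the QR decomposition $G=ZT$ of a standard Gaussian matrix. Then $\|Z_{[j]}^{-1}\|\le\|G\|\,\|G_{[j]}^{-1}\|$. Apply (1), Markov's inequality for $w_l$, Bernstein's inequality and a union bound. With high probability, for all indices,

$$\|C_l^{\pm1}\|\le D^{O(1)},\qquad|\xi_{l,i}|\le\ln w_l=O(\ln D),$$

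$$\Big|\sum_{s<l\le t}(\xi_{l,i}-\lambda_i)\Big|=O\big(\sqrt{(t-s)\ln D}+\ln D\big).\tag{6}$$

**Reset Schedule.** Fix $\delta\in(0,1/10)$ and set

$$k=\frac h{(1-5\delta)R},\qquad\tau=\Big\lceil\sqrt{k/\ln D}\Big\rceil,\qquad t_0=\frac D{\delta R}.$$

Since $k=\Theta(D/R)$ and $k/\ln D\to\infty$, we have

$$\tau\ln D=o(k),\qquad R\tau/\ln D\to\infty,\qquad t_0=O(k),\qquad k=o(M).$$

Work in one group, with its layers renumbered $1,\dots,m$. Put $S_i(t)=\sum_{l\le t}\xi_{l,i}$ and $F_i(t)=S_i(t)-\lambda_it$.

Say that coordinate $i$ is *refreshed* at time $t$ if $\lfloor i/D+t/t_0\rfloor$ exceeds its value at $t-1$. Let $r_i(t)$ be the last such time up to $t$, or zero if there is none. Draw independent uniform phases $\theta_i\in[0,1)$, and define the *offsets*

$$u_i(t)=k\Big(\theta_i-\tfrac12-\lfloor\theta_i+\lambda_it/k\rfloor\Big)-F_i(r_i(t)).$$

With braces denoting the fractional part,

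$$S_i(t)+u_i(t)=k\Big(\{\theta_i+\lambda_it/k\}-\tfrac12\Big)+F_i(t)-F_i(r_i(t)).$$

Since $t-r_i(t)\le t_0+1$, estimate (6) gives

$$|S_i(t)+u_i(t)|\le k/2+o(k).\tag{7}$$

**Counting Rank.** Cut the group into blocks of length between $\tau$ and $2\tau$, and consider a block of length $n$. An offset can decrease across this block only if its coordinate is refreshed, or if $\lambda_i>0$ and its floor term changes.

At most $Dn/t_0+1=\delta Rn+1$ coordinates are refreshed. The floor terms change independently, with probabilities at most $|\lambda_i|n/k$. Over positive $\lambda_i$, these probabilities sum to at most $(1-5\delta)Rn$. Chernoff's bound shows that at most $(1-2\delta)Rn$ offsets decrease, except with probability $e^{-\Omega(\delta^2Rn)}$. The same holds for increases. Since $R\tau/\ln D\to\infty$, with high probability both bounds hold in every block of every group.

We can therefore pass from the offsets at the start of a block to those at its end in at most $(1-2\delta)Rn$ *moves*. Each move raises at most one offset and lowers at most one, directly to their new values. Give each layer $R$ slots, and assign the moves to slots. At least $2\delta Rn$ slots in the block stay free.

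Let $y_{l,i}$ be $S_i(l)$ plus the offset in force after layer $l$. This offset is $u_i(t)$ for one of the two endpoints $t$ of the block. Thus (7) and $\tau\ln D=o(k)$ give $|y_{l,i}|\le k/2+o(k)$.

Put $Y_l=\operatorname{diag}(e^{y_l})$. Lemma 7 gives an orthogonal $O_l$ such that the rank of

$$Y_lO_l-\operatorname{diag}(e^{\xi_l})Y_{l-1}$$

is at most the number of moves at layer $l$. Set $P_l=C_lY_lO_l\cdots O_1$. Then $P_l-W_lP_{l-1}$ has the same rank, and $\|P_l^{\pm1}\|\le e^{k/2+o(k)}$.

**Endpoints.** By Lemma 8, use the first $2D$ free slots to move a matrix $G_l$ from $P_0^{-1}$ to $I$. Use the last $2D$ free slots to move it from $I$ to $P_m^{-1}\bar W$. Each phase occupies at most $t_0+2\tau=o(M)$ layers, so the phases are disjoint. Throughout, $\kappa(G_l)\le e^{k+o(k)}$, because $\ln(1/\eta)=o(k)$.

By (3), $(P_lG_l)$ is an $R$-path from $I$ to $\bar W$. Its log-condition number is at most $2k+o(k)$ during the two phases and $k+o(k)$ elsewhere. The events used do not depend on $\bar W$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎

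## C Proofs for FNN Approximation

### C.1 Proof of Lemma 5

**Forced Linearity.** Call layer $l$ *defective at $x$* if $A_l$ is singular or one of the layer's pre-activations at $x$ is nonpositive. We claim that $x$ then lies on an unbounded polygonal curve in $\mathbb R^D$ along which $z_l$ is constant.

We use induction on $l$. If an earlier layer is defective at $x$, the induction hypothesis applies. Otherwise $P_{l-1}$ is invertible, and $x$ lies in the open set $\Omega$ where all earlier pre-activations are positive. On the closure of $\Omega$, the map $z_{l-1}$ is affine with linear part $P_{l-1}$.

If $A_l$ is singular, choose $v\ne0$ with $P_lv=0$. Otherwise choose $v$ so that $P_lv$ is minus the coordinate vector of a neuron with nonpositive pre-activation. In both cases, $z_l$ is constant on the ray $x+tv$, $t\ge0$, until the ray leaves $\Omega$. If it leaves, an earlier layer is defective at the exit point, and the induction hypothesis continues the curve. This proves the claim.

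The error-free run shows that $f(x)=f(x')$ implies $\|x-x'\|\le2\varepsilon$ on $\mathcal X$. An unbounded level curve starting in $\frac12\mathcal X$ would reach the unit sphere and contradict this. So no layer is defective on $\frac12\mathcal X$. Every $P_l$ is invertible, and $z_l(x)=z_l(0)+P_lx$ on that ball. Comparing the outputs at $\pm v/2$ for unit vectors $v$ gives $\|P_L-U\|\le2\varepsilon$.

**Precision.** For a unit vector $v$, both $z_l(\pm v/2)$ have entries in $[0,B_l]$, and their difference is $P_lv$. Hence $B_l\ge\|P_l\|/\sqrt D$.

Now let $v$ be a least right singular vector of $P_l$. If $\|P_lv\|\le2^{-p_l}B_l$, a run on $-v/2$ can jump to $z_l(v/2)$ at layer $l$. Its output would be within $\varepsilon$ of two points at distance one, which is impossible. So $\sigma_D(P_l)>2^{-p_l}\|P_l\|/\sqrt D$. ∎

### C.2 Proof of Lemma 6

Let $\bar f'$ be the target with weights $\bar W_i'$. Both targets have $1$-Lipschitz layers and hidden states of norm at most $\rho-1$. Hence $\|\bar f'-\bar f\|\le L\eta\rho=\varepsilon/2$ on $\mathcal X$.

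Within group $i$, take $A_l=P_lP_{l-1}^{-1}$. Set $\beta_l=\rho\|P_l\|$ at interior layers, and $\beta=0$ at the input of the group. Use the bias $\beta_l\mathbf1-\beta_{l-1}A_l\mathbf1$ at interior layers and $\bar b_i-\beta_{l-1}A_l\mathbf1$ at the last layer.

At the input and interior layers, write the state of a run as $\tilde z_l=P_lv_l+\beta_l\mathbf1$. If $\|v_{l-1}\|\le\rho$, the next interior pre-activation is $P_lv_{l-1}+\beta_l\mathbf1$, whose entries lie in $[0,2\rho\|P_l\|]$. Applied to error-free runs, this gives $B_l\le2\rho\|P_l\|$. For general runs it gives

$$v_l=v_{l-1}+P_l^{-1}e_l,\qquad\|P_l^{-1}e_l\|\le2\rho\sqrt D\,\kappa(P_l)\,2^{-p_l}.$$

The last layer returns $\mathrm{ReLU}(\bar W_i'v_{l-1}+\bar b_i)+e_l$, with $\|e_l\|\le\rho\sqrt D\,2^{-p_l}$.

Choose $p_l=\lceil\log_2(4L\rho\sqrt D\,\kappa(P_l)/\varepsilon)\rceil$. Each layer then adds at most $\varepsilon/(2L)$ to the distance from the corresponding state of $\bar f'$. By induction, this distance stays at most $\varepsilon/2$, which also maintains $\|v_l\|\le\rho$. ∎

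### C.3 Proof of Theorem 3

**Lower Bounds.** Write $W_L\cdots W_1=U_0\Sigma V_0^\top$ and take $U=-U_0V_0^\top$. All singular values of $W_L\cdots W_1-U$ are at least one. By Lemma 5, $W_L\cdots W_1-P_L$ is therefore invertible. Telescoping shows that its rank is at most $RL$, so $R\ge D/L$.

For the entropy term, the case $R=D$ follows from $h_{2p}\le D\max_l\ln w_l$. Otherwise take $C_l=P_l$ for $l<L$ and $C_L=I$. Lemma 5 gives $\kappa(P_l)\le2^{2p}$. The transformed layers are the matrices $E_l$ of Appendix B.1, except for the last, which is $P_LE_L$. By (4), $H(E_l)=O(Rp)$. Also $H(P_L)\le3\varepsilon D=3$. Hence $h_{2p}=O(Rp)$.

**Upper Bound.** Take bases $C_l$ attaining $h_{p/2}$. Apply Lemma 2 to the layers $C_l^{-1}W_lC_{l-1}$, with rank

$$R_1=1+\lfloor Ch_{p/2}\ln D/p\rfloor.$$

For large $C$, this gives a path $P_l'$ whose log-singular values lie in $[-p/100,\,p/100]$. Then $P_l=C_lP_l'$ is an $R_1$-path for the original layers.

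Steer $G_l$ from $I$ to $P_L^{-1}\bar W_1'$ using additional rank $\lceil2D/L\rceil$ per layer. By Lemma 8 and (3), the path $P_lG_l$ ends at $\bar W_1'$ and has condition numbers at most $2^{p/2}e^{p/25}/\eta$. Since $p\ge C\ln(DL)$, Lemma 6 shows that $p$ bits suffice. ∎

### C.4 Proof of Theorem 4 and Corollary 5

By (5), $W_L\cdots W_1$ has the same singular values as $T_L\cdots T_1$. The eigenvalues of the latter are $e^{S_i}$, where $S_i=\sum_{l\le L}\xi_{l,i}$. Weyl's majorization inequality, applied to this product and its inverse, gives

$$H(W_L\cdots W_1)\ge Lh-\sum_i|S_i-L\lambda_i| .$$

The last sum has expectation $O(D\sqrt L)$. Since $L\to\infty$, with high probability

$$H(W_L\cdots W_1)\ge(1-o(1))\,Lh.\tag{8}$$

Markov's inequality for $\prod_lw_l^{c_0}$ gives $\sum_l\ln w_l\le2c_0^{-1}L\ln D$ with probability at least $1-D^{-L}$. Part (i) now follows from Lemma 5 and from Lemma 1 with $\gamma=3\varepsilon$.

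Part (ii) follows from Lemmas 4 and 6 with $M=\lfloor L/\bar L\rfloor$, because $\ln(DL/\varepsilon)=o(h/R)$. Lemma 3 then gives Corollary 5. ∎

### C.5 Proof of Theorem 6

We may assume $R\le D/100$. The forced linearity in Lemma 5 uses only error-free runs, so it still holds. Write $P_l=S_lN_l$, where $S_l$ is positive diagonal and $N_l$ has unit rows. Positivity on $\frac12\mathcal X$ gives $z_l(0)_i\ge(S_l)_{ii}/2$.

If $\|N_lv\|\le2^{-p}$ for a unit vector $v$, a floating-point run on $0$ could jump to $z_l(v/2)$. This contradicts the accuracy $1/10$. Hence $\|N_l^{\pm1}\|\le K:=2^p\sqrt D$.

Each $W_l$ has at most $D^{3R+3}$ submatrices of size $(2R+2)\times(R+1)$. By (2) and a union bound over $l$ and $R$, with high probability all of them have least singular value at least $D^{-C}$, for some constant $C$. With high probability we also have $w_l\le D^{O(1)}$ for all $l$.

Select the $2R+2$ rows where $S_l$ is smallest and the $R+1$ columns where $S_{l-1}$ is largest. The adapter $\Delta W_l$ annihilates a unit vector supported on these columns. So this block of $A_l=S_lN_lN_{l-1}^{-1}S_{l-1}^{-1}$ has norm at least $D^{-C}$, and

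$$\sigma_{R+1}(S_{l-1})\le K^2D^C\,\sigma_{D-2R-1}(S_l).$$

On the other hand, $S_l=A_lS_{l-1}N_{l-1}N_l^{-1}$ and $\sigma_{R+1}(A_l)\le\|W_l\|$. This gives

$$\sigma_{2R+1}(S_l)\le K^2\|W_l\|\,\sigma_{R+1}(S_{l-1}).$$

Thus all but $4R+1$ diagonal entries of $S_l$ lie within a factor $K^4D^{O(1)}$ of one another.

For $0<l<L$, clip the exceptional entries to this range. The result is an $11R$-path with the same endpoints and condition numbers at most $K^6D^{O(1)}$. Lemma 1 and (8) give $R(p+\ln D)=\Omega(D)$. ∎

## D Proofs for Transformer Networks

The Jacobian of $\mathrm{LN}$ is a positive multiple of a matrix that differs from $I$ by rank at most two. Up to a positive scalar, the Jacobian of an adapted block therefore differs by rank at most $r=4R+4$ from

$$\Gamma W\quad\text{in case (F)},\qquad(I+W_2\Gamma W_1)(I+W_OW_V)\quad\text{in case (T)}.$$

Here the *gate* $\Gamma$ is the diagonal matrix of activation derivatives. Its entries lie in $\{0,1\}$ in case (F), and they are bounded by the Lipschitz constant of $\phi$ in case (T). Let $\Pi_\Gamma$ be the product of these matrices over the first $T$ blocks, where $\Gamma$ now denotes the whole sequence of gates.

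### D.1 Singular Values Under Arbitrary Gates

**Lemma 9.** *For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Fix $\Lambda\ge2$ and put $T=\lceil C_\beta\ln\Lambda\rceil$. With high probability, for all gates and all $a>0$, the matrix $\Pi_\Gamma$ has fewer than $\beta D$ singular values in $[a,\Lambda a]$.*

We use two standard facts from free probability.

**(a)** Independent Gaussian matrices are asymptotically free circular elements, and they are free from bounded deterministic diagonal matrices with a limiting joint distribution. Independent conjugation-invariant matrices with asymptotically bounded norms and limiting $*$-distributions are asymptotically $*$-free. The limiting squared singular value law of their product is then the free multiplicative convolution $\boxtimes$ of those of the factors (Voiculescu, 1991; Collins and Śniady, 2006).

**(b)** For a law $\nu\ne\delta_0$ on $[0,\infty)$, the function

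$$q(u)=\int\frac{te^u}{1+te^u}\,d\nu(t)$$

is an increasing bijection from $\mathbb R$ onto $(0,1-\nu\{0\})$. The $S$-transform is defined by writing its inverse as

$$u(q)=\ln\frac q{1-q}+\ln S_\nu(-q).$$

The function $q\mapsto S_\nu(-q)$ is nondecreasing, and it is strictly increasing unless $\nu$ is a point mass. Under $\boxtimes$, the $S$-transforms multiply, and the atom at zero is the largest of the factors' atoms at zero (Bercovici and Voiculescu, 1993, §6; Haagerup and Möller, 2012, Lemmas 1–3).

*Proof of Lemma 9.*

**Uniformity over Gates.** Let $\mu_\Gamma$ be the empirical law of the squared singular values of $\Pi_\Gamma$. With high probability, all weights in the first $T$ blocks have norm at most some constant.

On this set of weights, the integral of a fixed bounded Lipschitz function against $\mu_\Gamma$ is $O(D^{-1/2})$-Lipschitz in the Frobenius norm, by Mirsky's inequality. Extend it to a bounded function of all weights with the same Lipschitz constant. The entries have variance $O(1/D)$, so Gaussian concentration bounds the probability of any fixed deviation by $e^{-\Omega(D^2)}$.

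The integral is also $O(1)$-Lipschitz in the gates, in the supremum norm. The gates have nets of size $e^{O(D)}$ at any fixed resolution. A union bound over such a net and finitely many test functions shows that, in the bounded Lipschitz metric,

$$\sup_\Gamma\ \operatorname{dist}(\mu_\Gamma,\mathbb E\mu_\Gamma)\to0\quad\text{in probability}.\tag{9}$$

**Limit Laws.** Take deterministic gates for each $D$, and pass to a subsequence along which their joint empirical distribution converges.

In case (T), the $2T$ factors are independent and conjugation invariant. In case (F), replace $W_l$ by $O_lW_lO_{l-1}^\top$ with independent Haar matrices $O_l$. This preserves the law and lets us use the independent invariant factors $O_l^\top\Gamma_lO_l$ and $W_l$.

By (a), $\mathbb E\mu_\Gamma$ converges to a convolution $\nu$ of $2T$ laws. Of these, $T$ equal one fixed law $\nu_0$. In case (F), $\nu_0$ is a scaled Marchenko–Pastur law. In case (T), it is the law of $|1+y|^2$, where $y$ is a product of two free circular elements.

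In case (T), every limiting factor has the form $1+y$, where $y$ has the same $*$-distribution as $e^{i\theta}y$ for all $\theta$. The kernel projections of $y-e^{i\theta}$ thus have the same trace for all $\theta$. Eigenspaces for distinct eigenvalues are independent, so any finite sum of these traces is at most one. The common trace is therefore zero, and no factor has an atom at zero. The same symmetry shows that the variance of $|1+y|^2$ is at least $2\operatorname{tr}(y^*y)$.

In both cases, then, $\nu_0$ is not a point mass and has no atom at zero. Moreover, for any values of the weights,

$$\mu_\Gamma\{0\}\ge\nu\{0\}-o(1).\tag{10}$$

In case (T), this holds because $\nu\{0\}=0$. In case (F), it follows from (b) and $\operatorname{rank}\Pi_\Gamma\le\min_l\operatorname{rank}\Gamma_l$.

**Spreading.** Let $\gamma$ be the infimum of $\ln S_{\nu_0}(-q_2)-\ln S_{\nu_0}(-q_1)$ over $0<q_1<q_2<1$ with $q_2-q_1\ge\beta/2$. Every such interval contains one of finitely many fixed nondegenerate subintervals of $(0,1)$. Strict monotonicity therefore gives $\gamma>0$.

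Suppose $\nu([a^2,\Lambda^2a^2])\ge\beta$ for some $a>0$. Set $e^{u_1}=1/(3\Lambda^2a^2)$ and $e^{u_2}=3/a^2$. On this interval, the integrand in (b) is at most $1/4$ at $u_1$ and at least $3/4$ at $u_2$. Hence $q(u_2)-q(u_1)\ge\beta/2$, and (b) gives

$$2\ln(3\Lambda)=u_2-u_1\ge T\gamma .$$

Choose $C_\beta$ large enough that this is impossible.

**Conclusion.** Suppose the lemma fails with probability bounded away from zero along a subsequence. By (9), we can select weights of bounded norm, gates $\Gamma_D$ and numbers $a_D>0$ that violate it, with $\operatorname{dist}(\mu_{\Gamma_D},\mathbb E\mu_{\Gamma_D})\to0$. In this expectation, the selected gates are held fixed.

Along a further subsequence, $\mu_{\Gamma_D}$ converges to a limit law $\nu$ as above, and $a_D\to a<\infty$. If $a>0$, then $\nu([a^2,\Lambda^2a^2])\ge\beta$, which we have excluded. If $a=0$, a fraction $\beta$ of the singular values are nonzero and tend to zero. With (10), this gives $\nu\{0\}\ge\nu\{0\}+\beta$, a contradiction. ∎

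### D.2 Proof of Theorem 7

**Choosing an Input.** For $\|y\|\le1/2$, the map $x\mapsto y+x-f(x)$ sends the unit ball into itself. By Brouwer's theorem, the image of the unit ball under $f$ contains the ball of radius $1/2$. Since $f$ is Lipschitz there, the area formula gives $|\det Df|\ge2^{-d}$ on a set of positive measure.

The chain rule holds almost everywhere for scalar Lipschitz activations. We can therefore choose an input at which $J=Df(x)$ satisfies

$$|\det J|\ge2^{-d},\qquad J=Q_lP_l,\qquad\|P_l\|\|Q_l\|\le K\quad\text{for all }l.$$

Let $m=\lceil d/2\rceil$. Since $|\det J|\le K^{m-1}\sigma_m(J)^{d-m+1}$, we have $\sigma_m(J)\ge1/(4K)$.

Let $U\Sigma V^\top$ be the leading rank-$m$ part of the singular value decomposition of $J$. Put $\hat P_l=P_lV\Sigma^{-1}$ and $\hat Q_l=U^\top Q_l$. Then $\hat Q_l\hat P_l=I_m$ and $\|\hat P_l\|\|\hat Q_l\|\le4K^2$.

**A Cluster of Singular Values.** Let the columns of $N_l$ be an orthonormal basis of $\ker\hat Q_l$, and put

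$$Z_l=\big[\ \hat P_l/\|\hat P_l\|\quad N_l\ \big],\qquad\text{so that}\qquad Z_l^{-1}=\begin{bmatrix}\|\hat P_l\|\,\hat Q_l\\ N_l^\top(I-\hat P_l\hat Q_l)\end{bmatrix}.$$

Thus $\|Z_l\|\le\sqrt2$ and $\|Z_l^{-1}\|\le12K^2$.

Take $T$ from Lemma 9 with $\beta=\alpha/4$ and $\Lambda=(20K^2)^2$, so that $T=O(\ln K)$. Choose $c$ small enough that $L\ge T$, and let $A$ be the Jacobian of the first $T$ adapted blocks. We have $A\hat P_0=\hat P_T$ and $\hat Q_TA=\hat Q_0$. Hence $Z_T^{-1}AZ_0$ is block diagonal, and its first block is a positive multiple of $I_m$.

The singular values of $A$ and of $Z_T^{-1}AZ_0$ agree up to a factor $20K^2$. So $A$ has at least $m$ singular values in an interval $[a,\Lambda a]$ with $a>0$.

**Removing the Adapters.** A positive multiple of $A$ differs from some $\Pi_\Gamma$ by rank at most $rT$. By Weyl's interlacing inequalities, $\Pi_\Gamma$ has at least $m-2rT$ singular values in an interval of the same form. Lemma 9 then gives

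$$2(4R+4)\,T\ge m-\alpha D/4\ge\alpha D/4 .$$

Hence $R\ge cD/\ln K$ for large $D$, after decreasing $c$ if necessary. The event in Lemma 9 involves only the first $T$ blocks, so the conclusion holds for all depths $L\ge T$ at once. ∎
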